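\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{result}{Result}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Rates in the Functional Central Limit Theorem for Conditional Poisson Sampling and Other Strongly Rayleigh Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pasquazzi (2019) proved functional central limit theorems for the Horvitz--Thompson empirical process under conditional Poisson sampling. This paper strengthens them to finite-population error bounds, which hold for every strongly Rayleigh design of fixed size. The process is coupled, in the supremum norm, with the Gaussian process that has the same design covariance. If the covering numbers of the function class are of order $\epsilon^{-\nu}$, the error is $N^{-1/\max(\nu,2)}$ up to logarithms, and the exponent is optimal. If their logarithms are of order $\epsilon^{-\theta}$ with $\theta<2$, the error is $(\log N)^{1/2-1/\theta}$, which is optimal up to a constant. For distribution functions in any dimension it is $N^{-1/2}$ up to logarithms. The proofs rest on a bound for the change in the design covariance when one sample inclusion indicator is revealed.
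\end{abstract}

\section{Introduction}

Bertail, Chautru and Cl\'emen\c{c}on \cite{BCC} obtained a functional central limit theorem (FCLT) for conditional Poisson sampling (CPS) and for function classes which satisfy the uniform entropy condition. Pasquazzi \cite[Theorems 6 and 8]{Pas} weakened their assumptions on the inclusion probabilities and covered probabilities proportional to a size variable. Boistard, Lopuha\"a and Ruiz-Gazen \cite{BLR} treated distribution functions under other designs. Han and Wellner \cite{HW} considered all Donsker classes, assuming convergence of the marginals and a lower bound on the inclusion probabilities. Popov \cite{Pop} has recently shown that their theorem needs a further assumption, and has supplied one which negatively associated designs satisfy.

None of these FCLTs bounds the error of the Gaussian approximation. For independent observations such bounds have a long history (see \cite{KMT,Beck,Rio,BM} and, for recent work, \cite{CY,CMU}). Those results do not cover the dependence created by sampling without replacement with unequal probabilities.

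The present paper gives error bounds for all strongly Rayleigh designs of fixed size. Besides CPS, this family contains Sampford's design, ordered pivotal sampling, determinantal designs of fixed size, and their stratified versions with any number of strata. For a bounded function class and inclusion probabilities bounded away from zero, the errors in the supremum norm are as follows.

\begin{center}
\begin{tabular}{lll}
\hline
Function class & Upper bound & Worst-case lower bound\\
\hline
entropy $O(\epsilon^{-\theta})$, $0<\theta<2$ & $(\log N)^{1/2-1/\theta}$ & $(\log N)^{1/2-1/\theta}$\\
covering numbers $O(\epsilon^{-\nu})$, $\nu>2$ & $N^{-1/\nu}(\log N)^{1/2+5/\nu}$ & $N^{-1/\nu}$\\
covering numbers $O(\epsilon^{-2})$ & $N^{-1/2}(\log N)^{4}$ & $N^{-1/2}$\\
distribution function on $\R^p$ & $N^{-1/2}(\log N)^{p+3}$ & $N^{-1/2}$\\
\hline
\end{tabular}
\end{center}

The powers of $\log N$ in the last three rows are not claimed to be optimal. The general bounds also cover unbounded classes (Theorem \ref{thm:ue}) and vanishing sampling fractions (Theorems \ref{thm:poly} and \ref{thm:df}). They imply Theorems 6 and 8 of \cite{Pas}.

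The proofs use several ideas due to others.
\begin{itemize}
\item Bounding a transport distance by integrating a velocity field goes back to Otto and Villani \cite{OV}. It was combined with Hermite expansions and hypercontractivity by Bonis \cite{Bon} and by Fang and Koike \cite{FK}.
\item Stepwise and martingale constructions of Gaussian couplings appear in \cite{Zhai,EMZ}. Revealing coordinates in random order is one of the localization schemes in \cite{CE}.
\item The $\gamma_2$ norm is used as in the discrepancy bounds of \cite{MNT}.
\item The concavity behind Lemma \ref{lem:Q} is classical for hyperbolic polynomials \cite{BGLS}. Central limit theorems in fixed dimension for strongly Rayleigh laws were proved in \cite{GLP,MS}.
\end{itemize}
The contribution claimed here concerns dependent designs, not the special case of independent summands.

Section \ref{sec:not} fixes the notation. Section \ref{sec:gen} proves a general coupling theorem under a condition on conditional covariances, and Section \ref{sec:sr} verifies that condition for strongly Rayleigh designs. The main results are derived in Section \ref{sec:main} and carried over to the H\'ajek process in Section \ref{sec:haj}. Section \ref{sec:low} contains the lower bounds.

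\section{Notation and Definitions}\label{sec:not}

A population of $N\geq3$ units carries values $Y_1,\dots,Y_N$ in a space $\mathcal{Y}$. These values are fixed, except in Corollary \ref{cor:fclt} and Section \ref{sec:low}. A \emph{design of size $n\geq1$} is the law of a vector $S\in\{0,1\}^N$ with $\sum_iS_i=n$. Put
\[\pi_i:=ES_i,\qquad v_i:=\pi_i(1-\pi_i),\qquad \zeta_i:=S_i-\pi_i,\]
and let $Z$ be a centered Gaussian vector with the same covariance matrix as $S$. When the population is random, expectation with the population held fixed is written $E_d$.

Let $\F$ be a class of functions $f:\mathcal{Y}\to\R$ with a finite envelope $F$. Whenever $\F$ appears, all $\pi_i$ are assumed positive. The \textbf{Horvitz--Thompson empirical process} (HTEP) and its Gaussian counterpart are
\[\G_N'f:=\frac1{\sqrt N}\sum_{i=1}^N\zeta_i\frac{f(Y_i)}{\pi_i},\qquad
\Z_Nf:=\frac1{\sqrt N}\sum_{i=1}^NZ_i\frac{f(Y_i)}{\pi_i}.\]
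With $\|\cdot\|_r$ denoting the $L_r$ norm, the quantity to be bounded is
\[\Delta_r(\F):=\inf\Big\|\sup_{f\in\F}|\G_N'f-\Z_Nf|\Big\|_r,\]
where the infimum ranges over all couplings of $S$ and $Z$. The supremum is a continuous function of $\zeta-Z$ and hence measurable. If $BL_1$ is the set of $1$-Lipschitz functions $h:l^\infty(\F)\to[0,1]$, then
\begin{equation}\label{eq:BL}
\sup_{h\in BL_1}|E_dh(\G_N')-E_dh(\Z_N)|\leq\Delta_1(\F)\leq\Delta_r(\F).
\end{equation}
The comparison is made with $\Z_N$ because the covariances need not converge. Even in \cite{Pas}, where they do, no rate for their convergence is assumed.

Let $U(\epsilon)$ be the supremum, over finitely discrete probability measures $Q$, of the least number of closed $L_2(Q)$-balls of radius $\epsilon\|F\|_{L_2(Q)}$ that cover $\F$. The centers need not belong to $\F$, so $U(1)=1$. Define
\[J(\delta):=\int_0^\delta\sqrt{\log(2U(\epsilon))}\,d\epsilon,\qquad
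e_m:=\inf\{\epsilon>0:U(\epsilon)\leq m\},\qquad
\Gamma_m:=1+\sum_{k=1}^m\frac{e_k}{\sqrt k}.\]
The uniform entropy condition of \cite{BCC,Pas} is $J(1)<\infty$.

The symbol $|\cdot|$ denotes the Euclidean norm of a vector, matrix or tensor, and $\preceq$ denotes the positive semidefinite order. For a finite set $A\subset\R^N$, the factorization norm $\gamma_2(A)$ is the least value of $\max_{a\in A}|u_a|\cdot\max_i|x_i|$ over all representations $a_i=\langle u_a,x_i\rangle$ in a Euclidean space. The letter $C$ stands for absolute constants.

\section{Gaussian couplings in the context of survey sampling}\label{sec:gen}

In this section the design has size $n$, and some $\pi_i$ may equal $0$ or $1$. Let $x_1,\dots,x_N$ lie in the unit ball of a Euclidean space of any finite dimension. Let $W:=\sum_iS_ix_i$ have mean $\bar W$ and covariance matrix $T$. For each $i$ with $v_i>0$ put
\[\beta_i:=E(W\mid S_i=1)-E(W\mid S_i=0),\qquad D_i:=\Cov(W\mid S_i=1)-\Cov(W\mid S_i=0).\]
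Sums which involve conditioning on $S_i$ run over these units only. The following condition will be needed.
\begin{itemize}
\item[\textbf{Q})] There are positive semidefinite matrices $Q_i$ such that
\[\beta_i\beta_i^\top\preceq Q_i,\qquad -Q_i\preceq D_i\preceq Q_i,\qquad \tr Q_i\leq4,\qquad \sum_iv_iQ_i=2T.\]
\end{itemize}
It implies
\begin{equation}\label{eq:trace}
\tr T\leq2\sum_iv_i\leq2n.
\end{equation}

The indicators $S_i$ will be revealed one at a time, and at each stage the conditional law of $W$ will be replaced by a Gaussian law. This gives a path from a Gaussian law to nearly the law of $W$. Two known results serve to bound its length.

\begin{result}[Wiener chaos; {\cite[Chapters 2, 3 and 5]{Jan}}]\label{res:chaos}
Let $G$ be a standard Gaussian vector. For $\rho$ with $E\rho(G)^2<\infty$ define the transform $\hat\rho(z):=E[\rho(G)e^{\langle z,G\rangle-|z|^2/2}]$. Let $\rho=\sum_k\rho_k$ be the Hermite expansion. Then $\hat\rho_k$ is the homogeneous part of degree $k$ of $\hat\rho$. For every tensor $\tau$ of order $k$, symmetric or not, there is a unique polynomial with transform $\langle\tau,z^{\otimes k}\rangle$. For $r\geq2$ its Gaussian $L_r$ norm is at most $r^{k/2}\sqrt{k!}\,|\tau|$.
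\end{result}

\begin{result}[Superposition principle; {\cite[Theorem 8.2.1]{AGS}}]\label{res:super}
Let $(\mu_t)_{0\leq t\leq t_*}$ be a weakly continuous family of probability measures on a Euclidean space. Suppose that $\partial_t\mu_t+\operatorname{div}(V_t\mu_t)=0$ in the sense of distributions, where $V$ is a Borel vector field with $\int_0^{t_*}\!\int|V_t|^2d\mu_t\,dt<\infty$. Then there is a random absolutely continuous path $\Xi$ such that $\Xi_t$ has law $\mu_t$ for every $t$ and $\Xi_{t_*}-\Xi_0=\int_0^{t_*}V_t(\Xi_t)\,dt$.
\end{result}

The first lemma bounds the speed at one stage.

\begin{lem}\label{lem:step}
Assume condition Q, let $r\geq2$ and put $s:=1024r$. Let $\varphi$ be the density of $\mathcal{N}(\bar W,T+sI)$, and let $\varphi_{i,k}$ be the corresponding density for the design conditioned on $S_i=k$. Put
\[\Lambda:=\sum_i\big(\pi_i\varphi_{i,1}+(1-\pi_i)\varphi_{i,0}-\varphi\big).\]
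Then there is a Borel vector field $V$ such that
\begin{itemize}
\item[(i)] $\int\psi\Lambda=\int\langle\nabla\psi,V\rangle\varphi$ for every smooth $\psi$ with compact support;
\item[(ii)] $\|\langle u,V\rangle\|_{L_r(\varphi)}\leq Cr\log(2n)$ for every unit vector $u$.
\end{itemize}
\end{lem}

\begin{proof}
\emph{Step 1: expansion of $\Lambda$.} Put $H:=(T+sI)^{1/2}$ and $\rho(y):=(\Lambda/\varphi)(\bar W+Hy)$. Given $S_i$, the vector $W$ has mean $\bar W+\zeta_i\beta_i$ and covariance $T+\zeta_iD_i-v_i\beta_i\beta_i^\top$. By condition Q,
\[\|H^{-1}(\zeta_iD_i-v_i\beta_i\beta_i^\top)H^{-1}\|_\op\leq8/s<1,\]
so that $E\rho(G)^2<\infty$. Write $\ell_i:=\langle\beta_i,H^{-1}z\rangle$ and $q_i:=\langle H^{-1}z,D_iH^{-1}z\rangle$. The formula for Gaussian moment generating functions gives
\[\hat\rho(z)=\sum_i\Big(E\exp\big\{\zeta_i\ell_i+\tfrac12\zeta_iq_i-\tfrac12v_i\ell_i^2\big\}-1\Big)
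=\sum_iv_i\sum_{j+2l\geq3}c_{ijl}\,\ell_i^jq_i^l.\]
The terms $\ell_i$, $q_i$ and $\ell_i^2$ are absent because $E\zeta_i=0$ and $E\zeta_i^2=v_i$.

For nonnegative integers $a,b$ with $a+b\geq1$ one has $|E\zeta_i^a|\,v_i^b\leq v_i$. Hence $|c_{ijl}|$ is at most the coefficient of $\ell^jq^l$ in $\exp(\ell+q/2+\ell^2/2)$. The sum of these coefficients over $j+2l=k$ is the coefficient of $t^k$ in $e^{t+t^2}$. Evaluating this series at $t=\sqrt k$ shows that
\begin{equation}\label{eq:coef}
\sum_{j+2l=k}|c_{ijl}|\leq e^{2k}k^{-k/2}.
\end{equation}

\emph{Step 2: the vector field.} For $k\geq3$ define the homogeneous polynomial
\[\Phi_k(z):=\int_0^\infty\hat\rho_k(e^{-\sigma H^{-1}}z)\,d\sigma.\]
It satisfies
\[\langle H^{-1}z,\nabla\Phi_k(z)\rangle=-\int_0^\infty\frac{d}{d\sigma}\hat\rho_k(e^{-\sigma H^{-1}}z)\,d\sigma=\hat\rho_k(z).\]
Let $V_k$ be the polynomial vector field with transform $\nabla\Phi_k$. By Gaussian integration by parts, multiplying a transform by $z_j$ corresponds to applying $y_j-\partial_j$, the adjoint of $\partial_j$. Therefore
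\[E[\chi(G)\rho_k(G)]=E\langle\nabla\chi(G),H^{-1}V_k(G)\rangle\]
for every smooth $\chi$ with compact support. Take $\chi(y):=\psi(\bar W+Hy)$. Then (i) holds for $V(\bar W+Hy):=\sum_{k\geq3}V_k(y)$, provided that this series converges in $L_r$. The remaining steps prove this convergence together with (ii).

\emph{Step 3: summation over the units.} Fix $\sigma>0$ and put
\[M:=H^{-1}e^{-\sigma H^{-1}},\qquad L_i:=MQ_i^{1/2},\qquad \lambda:=2\|M\|_\op,\qquad \kappa:=2\|MTM\|_\op.\]
Condition Q gives $|L_i|\leq\lambda$ and $\|\sum_iv_iL_iL_i^\top\|_\op=\kappa$. It also gives representations $\beta_i=Q_i^{1/2}\alpha_i$ and $D_i=Q_i^{1/2}B_iQ_i^{1/2}$ with $|\alpha_i|\leq1$, $B_i$ symmetric and $\|B_i\|_\op\leq1$. After $z$ is replaced by $e^{-\sigma H^{-1}}z$, one has $\ell_i=\langle L_i\alpha_i,z\rangle$ and $q_i=\langle z,L_iB_iL_i^\top z\rangle$. Thus
\[\partial_u(\ell_i^jq_i^l)=j\,\langle\alpha_i,L_i^\top u\rangle\,\ell_i^{j-1}q_i^l+2l\,\langle L_iB_iL_i^\top u,z\rangle\,\ell_i^jq_i^{l-1}.\]

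For $j+2l=k$ this is a sum of $k$ terms $\langle\tau,z^{\otimes(k-1)}\rangle$. Each $\tau$ is a scalar of modulus at most $|L_i^\top u|$ times a tensor product of vectors $L_ia$, with $|a|\leq1$, and of matrices $L_iB_iL_i^\top$. These factors have norms at most $\lambda$ and $\lambda^2$, respectively. Removing the leading $L_i$ from the first factor leaves $a$ or $B_iL_i^\top$, with norms at most $1$ and $\lambda$. Hence $\tau=L_i\tau'$, where $L_i$ acts on the first index and $|\tau'|\leq\lambda^{k-2}|L_i^\top u|$. By (\ref{eq:coef}),
\[\partial_u\big[\hat\rho_k(e^{-\sigma H^{-1}}z)\big]=\Big\langle\sum_iv_iL_i\tau_i,\,z^{\otimes(k-1)}\Big\rangle
\quad\text{with}\quad|\tau_i|\leq ke^{2k}k^{-k/2}\lambda^{k-2}|L_i^\top u|.\]
The row of blocks $\sqrt{v_i}L_i$ has operator norm $\sqrt\kappa$, and $\sum_iv_i|L_i^\top u|^2\leq\kappa$. Consequently
\[\Big|\sum_iv_iL_i\tau_i\Big|\leq\Big(\kappa\sum_iv_i|\tau_i|^2\Big)^{1/2}\leq ke^{2k}k^{-k/2}\,\kappa\lambda^{k-2}.\]

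\emph{Step 4: summation over $k$ and integration over $\sigma$.} Since $\|M\|_\op\leq s^{-1/2}$, one has $\sqrt r\lambda\leq1/16$. Result \ref{res:chaos} and $(k-1)!\leq k^{k-1}$ give
\[\|\langle u,V_k(G)\rangle\|_r\leq\sqrt k\,e^{2k}r^{(k-1)/2}\int_0^\infty\kappa\lambda^{k-2}d\sigma
\leq\sqrt k\,e^{2k}16^{3-k}\,r\int_0^\infty\kappa\lambda\,d\sigma.\]
The numerical factors are summable in $k$ because $e^2<16$. Let $\bar h:=\|H\|_\op$. Diagonalizing $T$ shows that $\kappa\leq2e^{-2\sigma/\bar h}$ and $\lambda\leq2\min(s^{-1/2},\sigma^{-1})$. Split the integral at $\sqrt s$ and $\bar h$, and use (\ref{eq:trace}), to obtain
\[\int_0^\infty\kappa\lambda\,d\sigma\leq8+4\log(\bar h/\sqrt s)\leq8+2\log(1+2n/s).\qedhere\]
\end{proof}

\begin{thm}\label{thm:gen}
Assume that condition Q holds for the design and for every design obtained from it by conditioning on some of the $S_i$. Then for each $r\geq2$ there is a coupling of $S$ and $Z$ such that
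\[\Big\|\sum_{i=1}^N(\zeta_i-Z_i)\langle u,x_i\rangle\Big\|_r\leq Cr\log^2(2n)\quad\text{for every unit vector }u.\]
\end{thm}

\begin{proof}
Reveal each $S_i$ at a standard exponential time, these times being independent of each other and of $S$. Let $\eta_t\in\{0,1,*\}^N$ record the values revealed by time $t$. A superscript $\eta$ will refer to the design conditioned on the values in $\eta$. The process $\eta_t$ is a finite Markov chain, in which an unrevealed coordinate $i$ becomes $1$ at rate $\pi_i^\eta$ and $0$ at rate $1-\pi_i^\eta$.

Apply Lemma \ref{lem:step} to each conditioned design and put
\[\mu_t:=E\varphi^{\eta_t},\qquad V_t:=E[V^{\eta_t}\varphi^{\eta_t}]/\mu_t.\]
Revealing a unit with $v_i^\eta=0$ does not change $\varphi^\eta$. The forward equation of the chain and Lemma \ref{lem:step}(i) therefore give
\[\frac d{dt}\int\psi\mu_t=E\int\psi\Lambda^{\eta_t}=\int\langle\nabla\psi,V_t\rangle\mu_t.\]
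By Jensen's inequality and Lemma \ref{lem:step}(ii),
\[\int|\langle u,V_t\rangle|^r\mu_t\leq E\int|\langle u,V^{\eta_t}\rangle|^r\varphi^{\eta_t}\leq(Cr\log(2n))^r.\]
Hence Result \ref{res:super} applies with $t_*:=\log(2n)$, and Minkowski's inequality yields
\[\|\langle u,\Xi_{t_*}-\Xi_0\rangle\|_r\leq Cr\log^2(2n).\]

It remains to treat the two ends of the path. Let $G$ be an independent standard Gaussian vector. The density $\mu_0$ is that of $\bar W+\sum_iZ_ix_i+\sqrt s\,G$, and $\|\langle u,\sqrt s\,G\rangle\|_r\leq Cr$.

The density $\mu_{t_*}$ is that of $W':=\bar W^\eta+(T^\eta+sI)^{1/2}G$ with $\eta:=\eta_{t_*}$. Let $R$ be the number of sampled units which are unrevealed at time $t_*$. It is a function of $\eta$ because the sample size is fixed. It is binomial with parameters $n$ and $1/(2n)$, so $Ee^R\leq e$ and $\|R\|_r\leq Cr$. Moreover $|W-\bar W^\eta|\leq2R$, and $\tr T^\eta\leq2R$ by (\ref{eq:trace}). Thus
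\[\|\langle u,W-W'\rangle\|_r\leq2\|R\|_r+\sqrt r\,\big\|\sqrt{2R+s}\big\|_r\leq Cr.\]
None of the three couplings depends on $u$. Gluing them along their common marginals (\cite[Lemma 5.3.2]{AGS}) proves the theorem.
\end{proof}

\section{Conditional Poisson sampling and strongly Rayleigh designs}\label{sec:sr}

A design is \textbf{strongly Rayleigh} (SR) if its generating polynomial $g(z):=E\prod_iz_i^{S_i}$ has no zero at which all the $z_i$ have positive imaginary part.

\begin{result}[\cite{BBL,BJ}]\label{res:sr}
\begin{itemize}
\item[(i)] Conditioning an SR design on some of the $S_i$ gives an SR design.
\item[(ii)] SR designs are negatively associated. In particular $\Cov(S_i,S_j)\leq0$ for $i\neq j$, and $Ee^{\langle a,S\rangle}\leq\prod_iEe^{a_iS_i}$ if the $a_i$ are all nonnegative or all nonpositive.
\item[(iii)] CPS, Sampford, ordered pivotal and determinantal designs are SR.
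\end{itemize}
\end{result}

Independent SR samples from disjoint strata form an SR design, since the generating polynomials multiply. The complement $1-S$ of an SR sample is SR too, because its generating polynomial is $z_1\cdots z_N\,g(1/z_1,\dots,1/z_N)$ and $g$ has real coefficients.

\emph{From now on the design is assumed to be SR and of size $n$.}

\begin{lem}\label{lem:Q}
Condition Q holds for all vectors $x_1,\dots,x_N$ of the unit ball. Moreover,
\begin{equation}\label{eq:var}
\Var\langle a,S\rangle\leq2\sum_iv_ia_i^2\quad\text{for every }a\in\R^N.
\end{equation}
\end{lem}

\begin{proof}
Fix $i$ with $v_i>0$, and let the subscript $k\in\{0,1\}$ indicate conditioning on $S_i=k$. For $j\neq i$ put
\[P_{ij}:=E_0S_j-E_1S_j=-\Cov(S_i,S_j)/v_i.\]
These numbers are nonnegative, and they sum to one because the sample size is fixed. The main step is the inequality
\begin{equation}\label{eq:local}
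\big|\Var_1\langle a,S\rangle-\Var_0\langle a,S\rangle\big|\leq\sum_{j\neq i}P_{ij}a_j^2-\Big(\sum_{j\neq i}P_{ij}a_j\Big)^2,\qquad a\in\R^N.
\end{equation}
Neither side changes when a constant is added to all the $a_j$, so it may be assumed that all $a_j>0$.

Write $g=g_0+z_ig_1$, where $g_0$ and $g_1$ do not involve $z_i$. Let $\phi(t)$ be the value of $g_0/g_1$ at $z_j=1+ta_j$, $j\neq i$. If $\operatorname{Im}t>0$ and $\operatorname{Im}\phi(t)<0$, then $z_i:=-\phi(t)$ produces a zero of $g$ which the SR property forbids. So the real rational function $\phi$ has nonnegative imaginary part on the upper half-plane. Such a function has the form
\[\phi(t)=c+c't-\sum_l\frac{c_l}{t-t_l}\]
with real poles $t_l$ and $c_l>0$. The poles are negative, because the denominator $g_1$ is positive for $t\geq0$. Hence $\phi''(0)=2\sum_lc_l/t_l^3\leq0$.

On the other hand,
\[\log E_k\prod_{j\neq i}(1+ta_j)^{S_j}=t\sum_{j\neq i}a_jE_kS_j+\frac{t^2}2\Big(\Var_k\langle a,S\rangle-\sum_{j\neq i}a_j^2E_kS_j\Big)+O(t^3).\]
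Subtracting the cases $k=0$ and $k=1$ gives the expansion of $\log(\phi(t)/\phi(0))$, and therefore
\[\frac{\phi''(0)}{\phi(0)}=\Var_0\langle a,S\rangle-\Var_1\langle a,S\rangle-\sum_{j\neq i}P_{ij}a_j^2+\Big(\sum_{j\neq i}P_{ij}a_j\Big)^2.\]
Since $\phi(0)>0$, this proves one half of (\ref{eq:local}). The other half follows by passing to $1-S$, which exchanges the two variances and leaves the $P_{ij}$ unchanged.

Now define
\[Q_i:=\sum_{j\neq i}P_{ij}(x_i-x_j)(x_i-x_j)^\top,\]
so that $\tr Q_i\leq4$. Since $\beta_i=\sum_{j\ne i}P_{ij}(x_i-x_j)$, the matrix $Q_i-\beta_i\beta_i^\top$ is the covariance of $x_j$ when $j$ is drawn with probabilities $P_{ij}$. Hence $\beta_i\beta_i^\top\preceq Q_i$, and (\ref{eq:local}) with $a_j=\langle u,x_j\rangle$ gives $-Q_i\preceq D_i\preceq Q_i$. Finally, the rows of $\Cov(S)$ sum to zero, so that
\[2\Var\langle a,S\rangle=-\sum_{i\neq j}\Cov(S_i,S_j)(a_i-a_j)^2.\]
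This gives $\sum_iv_iQ_i=2T$. Together with $(a_i-a_j)^2\leq2a_i^2+2a_j^2$ it also gives (\ref{eq:var}).
\end{proof}

\begin{cor}\label{cor:gamma}
For every finite $A\subset\R^N$ and every $r\geq2$ there is a coupling of $S$ and $Z$ such that
\[\Big\|\max_{a\in A}|\langle a,\zeta-Z\rangle|\Big\|_r\leq C\gamma_2(A)\,(r+\log\#A)\log^2(2n).\]
\end{cor}

\begin{proof}
Write $a_i=\langle u_a,x_i\rangle$ with $|x_i|\leq1$ and $|u_a|\leq\gamma_2(A)$. By Result \ref{res:sr}(i) and Lemma \ref{lem:Q}, Theorem \ref{thm:gen} applies with exponent $r':=r+\log\#A$. The $L_{r'}$ norm of the maximum is at most $(\#A)^{1/r'}\leq e$ times the largest individual $L_{r'}$ norm.
\end{proof}

The passage to infinite classes uses the following standard consequences of negative association.

\begin{lem}\label{lem:tails}
Let $\xi$ be either $\zeta$ or $Z$.
\begin{itemize}
\item[(i)] Suppose that $A\subset\R^N$ lies in the centered Euclidean ball of radius $\delta$ and can be covered by $N_A(\epsilon)$ Euclidean balls of radius $\epsilon$. Then
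\[E\sup_{a\in A}|\langle a,\xi\rangle|\leq C\int_0^\delta\sqrt{\log(2N_A(\epsilon))}\,d\epsilon.\]
\item[(ii)] $\|\langle a,\xi\rangle\|_r\leq C\big((r\sum_i\pi_ia_i^2)^{1/2}+r\max_i|a_i|\big)$ for $a\in\R^N$ and $r\geq2$.
\end{itemize}
\end{lem}

\begin{proof}
Split $a$ into its positive and negative parts. The Cauchy--Schwarz inequality and Result \ref{res:sr}(ii) give $Ee^{\langle a,\zeta\rangle}\leq\prod_i(Ee^{2a_i\zeta_i})^{1/2}$. By Hoeffding's lemma this is at most $e^{|a|^2/4}$. If $\max_i|a_i|\leq1/2$, it is also at most $\exp(2\sum_i\pi_ia_i^2)$, because $e^t\leq1+t+t^2$ for $|t|\leq1$. By (\ref{eq:var}) both bounds hold for $Z$ as well. The first gives (i) by Dudley's inequality \cite[Corollary 2.2.8]{vdVW}. The second gives Bernstein's tail bound and hence (ii).
\end{proof}

\section{Approximation theorems for the HTEP}\label{sec:main}

Put $F_i:=F(Y_i)/\pi_i$. To apply Corollary \ref{cor:gamma}, covering numbers must be converted into a bound on $\gamma_2$. This is done by duality.

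\begin{result}[{\cite[Theorem 9]{LSS}; see \cite[Theorem 2.4]{MNT}}]\label{res:dual}
Identify $A$ with the matrix whose rows are its elements. Then $\gamma_2(A)$ is the maximum of the sum of the singular values of $P^{1/2}AQ^{1/2}$, taken over nonnegative diagonal matrices $P$ and $Q$ of trace one.
\end{result}

\begin{lem}\label{lem:net}
For $I\subset\{1,\dots,N\}$ let $A_I$ be the set of vectors $(1_I(i)f(Y_i)/\pi_i)_i$, $f\in\F$. Let $Q$ be a probability measure on $\{1,\dots,N\}$, and assume that $F_i\leq b$ for $i\in I$. Then
\begin{itemize}
\item[(i)] $A_I$ is covered by $U(\epsilon)$ balls of $L_2(Q)$-radius $\epsilon(\sum_{i\in I}Q(i)F_i^2)^{1/2}$;
\item[(ii)] $A_I$ contains a net of $L_2(Q)$-radius $3be_m$ with at most $m$ elements;
\item[(iii)] every $A\subset A_I$ with at most $m$ elements satisfies $\gamma_2(A)\leq2b\Gamma_m$.
\end{itemize}
\end{lem}

\begin{proof}
For (i), apply the definition of $U$ to the probability measure proportional to $\sum_{i\in I}Q(i)\pi_i^{-2}\delta_{Y_i}$. The claim is trivial if this sum vanishes.

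For (ii), take $\epsilon=3e_m/2$ and choose one element of $A_I$ from each ball that meets it. If $e_m=0$, then $A_I$ has at most $m$ elements that are distinct in $L_2(Q)$.

For (iii), let $P,Q$ be as in Result \ref{res:dual}, and let $s_1\geq s_2\geq\cdots$ be the singular values of $P^{1/2}AQ^{1/2}$. At most $m$ of them are nonzero, and $s_1\leq b$. For $\epsilon>e_k$, replace each row of $A$ by the center of a ball from (i) which contains it. The resulting matrix $A'$ has rank at most $k$, and $|P^{1/2}(A-A')Q^{1/2}|\leq b\epsilon$. By the Eckart--Young theorem, $\sum_{j>k}s_j^2\leq b^2e_k^2$. Hence $s_{2k+1}\leq s_{2k}\leq be_k/\sqrt k$, and summation over $k$ proves (iii).
\end{proof}

\subsection{Classes which satisfy the uniform entropy condition}

\begin{thm}[Error bound in the FCLT]\label{thm:ue}
If $J(1)<\infty$, then for every $b>0$ and every integer $m\geq2$,
\[\Delta_1(\F)\leq C\left\{\frac{b\,\Gamma_m\log m\,\log^2(2n)}{\sqrt N}+b\,J(e_m)+J(1)\Big(\frac1N\sum_{i:F_i>b}F_i^2\Big)^{1/2}\right\}.\]
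In particular, if $\log U(\epsilon)\leq K\epsilon^{-\theta}$ for $0<\epsilon\leq1$ and some $0<\theta<2$, then
\[\Delta_1(\F)\leq C_{K,\theta}\,(\max_iF_i)\,(\log N)^{1/2-1/\theta}.\]
\end{thm}

\begin{proof}
Let $I:=\{i:F_i\leq b\}$ and let $Q$ be uniform, so that the Euclidean norm is $\sqrt N$ times the $L_2(Q)$ norm. By Lemmas \ref{lem:tails}(i) and \ref{lem:net}(i), the contribution of the units outside $I$ to either process is bounded in expectation by $C$ times the third term.

Choose a net $A\subset A_I$ as in Lemma \ref{lem:net}(ii), and couple $S$ and $Z$ by Corollary \ref{cor:gamma} with $r=2$. By Lemma \ref{lem:net}(iii), the error on the net is bounded by $C$ times the first term.

The differences between the elements of $A_I$ and their nearest net points have $L_2(Q)$ norm at most $3be_m$. They can be covered by $U(\epsilon)^2$ balls of $L_2(Q)$-radius $2b\epsilon$. Lemma \ref{lem:tails}(i) and the concavity of $J$ bound their contribution to either process by $CbJ(e_m)$.

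For the last assertion take $b:=\max_iF_i$ and $m:=\lceil\sqrt N\rceil$. Since $\Gamma_m\leq3\sqrt m$, the first term is at most $CbN^{-1/4}\log^3N$. For the second, use $e_m\leq(K/\log m)^{1/\theta}$ and $J(\delta)\leq C_{K,\theta}\delta^{1-\theta/2}$ for $\delta\le1$.
\end{proof}

Now consider the superpopulation model of \cite[Section 2]{Pas}. There the pairs $(Y_i,X_i)$ are i.i.d.\ coordinate projections, the members of $\F$ are measurable, and the $N$th design is a measurable function of $X_1,\dots,X_N$. Its size may depend on the $X_i$. Write $F^*$ for the measurable cover of $F$. The next statement has a version in probability and, in parentheses, an almost sure version.

\begin{cor}[Conditional weak convergence]\label{cor:fclt}
Assume that each design is SR and of fixed size, that $J(1)<\infty$, and that
\begin{itemize}
\item[\textbf{W})] there is a measurable $w>0$ with $E[F^*(Y_1)/w(X_1)]^2<\infty$ such that $\pi_i\geq w(X_i)$ for all $i\leq N$ with probability tending to one (eventually almost surely).
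\end{itemize}
Then $\Delta_1(\F)\to0$ in outer probability (outer almost surely). Assume also that
\begin{itemize}
\item[\textbf{GC})] $\{(f-g)^2/w^2:f,g\in\F\}$ is an outer almost sure Glivenko--Cantelli class;
\item[\textbf{V})] $E_d[\G_N'f\,\G_N'g]\to\Sigma'(f,g)$ in probability (almost surely) for all $f,g\in\F$, where $\Sigma'$ is nonrandom.
\end{itemize}
Then there is a tight centered Gaussian process $\G'$ with covariance $\Sigma'$ such that
\[\sup_{h\in BL_1}|E_dh(\G_N')-Eh(\G')|\to0\]
in the same sense. Its paths are almost surely uniformly continuous for the semimetric $\varrho$ given by $\varrho^2(f,g):=E[(f-g)(Y_1)/w(X_1)]^2$.
\end{cor}

\begin{proof}
Put $\omega_i:=F^*(Y_i)/w(X_i)$. On the event in condition W one has $F_i\leq\omega_i$. Apply Theorem \ref{thm:ue} with $m:=\lceil\sqrt N\rceil$ and fixed $b$. The first two terms tend to zero. The third has a measurable majorant which converges almost surely to $J(1)(E[\omega_1^2;\omega_1>b])^{1/2}$. Letting $b\to\infty$ through the integers proves the first assertion.

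By \cite[Corollary 1]{Pas}, the second assertion follows from three facts: the design characteristic functions of the marginals converge, $\F$ is totally bounded for $\varrho$, and $\G_N'$ is conditionally asymptotically $\varrho$-equicontinuous.

The first fact follows from $\Delta_1(\F)\to0$ and condition V. By condition GC the empirical version of $\varrho$ converges uniformly to $\varrho$. Since $\F$ is totally bounded for each empirical version, the second fact follows. For the third, fix $\delta>0$ and $B>(E\omega_1^2)^{1/2}$. On measurable events whose probability tends to one (which occur eventually almost surely), the event in W occurs, $N^{-1}\sum_i\omega_i^2\leq B^2$, and all pairs with $\varrho(f,g)<\delta$ are at empirical distance at most $2\delta$. Lemmas \ref{lem:tails}(i) and \ref{lem:net}(i) then give
\[E_d\sup_{\varrho(f,g)<\delta}|\G_N'f-\G_N'g|\leq CB\,J(\delta/B),\]
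and the right side tends to zero with $\delta$.
\end{proof}

\begin{rem}
Theorems 6 and 8 of \cite{Pas} are special cases of Corollary \ref{cor:fclt}. In the first, conditions W and GC hold with a constant $w$. In the second, they hold with a multiple of the truncated size variable $w_\theta$ of that paper. In both, Lemmas 2 and 4 of \cite{Pas} identify the limits of the marginals of $\G_N'$. Since $\Delta_1(\F)\to0$, the Gaussian marginals of $\Z_N$ have the same limits, which gives condition V.
\end{rem}

\subsection{Polynomial covering numbers and distribution functions}

In this subsection $b:=\max_iF_i$.

\begin{thm}\label{thm:poly}
Assume that $U(\epsilon)\leq K\epsilon^{-\nu}$ for $0<\epsilon\leq1$, and let $r:=2\log N$. Then
\[\Delta_r(\F)\leq\frac{C_{K,\nu}\,b}{\sqrt N}\times
\begin{cases}
n^{1/2-1/\nu}(\log N)^{1/2+5/\nu}+\log^3N&\text{if }\nu>2,\\
\log^4N&\text{if }\nu=2,\\
\log^3N&\text{if }0<\nu<2.
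\end{cases}\]
\end{thm}

\begin{proof}
Let $I:=\{1,\dots,N\}$ and let $\xi$ be $\zeta$ or $Z$. By Lemma \ref{lem:net}(i) with uniform $Q$ and $\epsilon=1/N$, the set $A_I$ contains a net $A'$ of Euclidean radius $2b/\sqrt N$ with at most $KN^\nu$ elements. Since $\||\xi|\|_r\leq\sqrt{rN}$, replacing each $a\in A_I$ by its nearest point in $A'$ changes $\langle a,\xi\rangle$ by an amount whose supremum has $L_r$ norm at most $2b\sqrt r$.

For $1\leq m\leq N$, let $A$ be the net of Lemma \ref{lem:net}(ii) for $Q(i):=\pi_i/n$. The difference $a$ between an element of $A'$ and its nearest point in $A$ satisfies $\sum_i\pi_ia_i^2\leq9nb^2e_m^2$ and $\max_i|a_i|\leq2b$. Apply Lemma \ref{lem:tails}(ii), with exponent $r+\log\#A'$, to these differences, and apply Corollary \ref{cor:gamma} to $A$. This yields
\[\sqrt N\,\Delta_r(\F)\leq C_{K,\nu}\,b\,\big(\Gamma_m\log^3N+e_m\sqrt{n\log N}\big).\]
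Here $e_m\leq(K/m)^{1/\nu}$. Hence, in the three cases, $\Gamma_m$ is at most a constant times $m^{1/2-1/\nu}$, $\log(2m)$ and $1$. Take $m:=\lceil n/\log^5N\rceil$ if $\nu>2$, and $m:=n$ otherwise.
\end{proof}

For distribution functions a direct factorization gives a better bound than covering numbers do once the dimension exceeds one.

\begin{thm}\label{thm:df}
Let $\mathcal{Y}=\R^p$, $\F=\{1_{(-\infty,t]}:t\in\R^p\}$ and $F\equiv1$. Then for every $r\geq2$,
\[\Delta_r(\F)\leq\frac{Cb}{\sqrt N}\,(r+p\log N)(1+\log_2N)^p\log^2(2n).\]
\end{thm}

\begin{proof}
Rank the units in each coordinate, breaking ties arbitrarily, and put $L:=1+\lfloor\log_2N\rfloor$. Consider the dyadic blocks of ranks of lengths $1,2,\dots,2^{L-1}$. Each rank lies in $L$ blocks, and each initial segment of ranks is a disjoint union of at most $L$ blocks.

Call a product of $p$ blocks a box. Each unit lies in $L^p$ boxes, and each set $\{i:Y_i\leq t\}$ is a disjoint union of at most $L^p$ boxes. Let $x_i$ be $1/\pi_i$ times the indicator vector of the boxes containing unit $i$. Let $u_t$ be the indicator vector of the boxes in that union. Then
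\[\langle u_t,x_i\rangle=1\{Y_i\leq t\}/\pi_i,\qquad|u_t|\leq L^{p/2},\qquad|x_i|\leq bL^{p/2}.\]
There are at most $(N+1)^p$ different sets $\{i:Y_i\leq t\}$, so Corollary \ref{cor:gamma} gives the claim.
\end{proof}

\begin{rem}
Suppose that $F\leq1$ and $\pi_i\geq cn/N$ for all $i$, where $n/N$ may tend to zero. The natural normalization is then $\sqrt{n/N}\,\G_N'$. For this process, Theorems \ref{thm:poly} and \ref{thm:df} give the errors $n^{-1/\max(\nu,2)}$ and $n^{-1/2}$, up to powers of $\log N$. With $r=2\log N$, Markov's inequality shows that the coupling error exceeds $e$ times the stated bound with probability at most $N^{-2}$.
\end{rem}

\section{Extensions for H\'ajek empirical processes}\label{sec:haj}

Let $\mathbb{P}_N$ be the empirical measure of $Y_1,\dots,Y_N$ and let $\widehat N:=\sum_iS_i/\pi_i$. The H\'ajek empirical process is
\[\G_N''f:=\sqrt N\Big(\frac1{\widehat N}\sum_{i=1}^N\frac{S_i}{\pi_i}f(Y_i)-\mathbb{P}_Nf\Big).\]
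Put $f^\circ:=f-\mathbb{P}_Nf$ and $\F^\circ:=\{f^\circ:f\in\F\}$.

\begin{thm}\label{thm:haj}
Assume that $F\equiv1$ and $J(1)<\infty$, and let $b:=1/\min_i\pi_i$. There is a coupling such that
\[E\sup_{f\in\F}|\G_N''f-\Z_Nf^\circ|\leq\Big(1+\sqrt{2b/N}\Big)\Delta_2(\F^\circ)+\frac{CbJ(1)}{\sqrt N}.\]
If $\F$ satisfies the assumptions of Theorem \ref{thm:poly} or Theorem \ref{thm:df}, then the corresponding bound holds for $\F^\circ$ as well, up to an absolute factor.
\end{thm}

\begin{proof}
Let $\delta:=\widehat N/N-1$. By (\ref{eq:var}), $E\delta^2\leq2b/N$. Using $\G_N'f^\circ=(1+\delta)\G_N''f$ twice gives
\[\G_N''f-\G_N'f^\circ=-\delta\,\G_N'f^\circ+\delta^2\,\G_N''f.\]
Since $|\G_N''f|\leq2\sqrt N$, the last term contributes at most $4b/\sqrt N$. Again by (\ref{eq:var}), the Gaussian process $f\mapsto\Z_Nf^\circ$ has variances at most $2b$, and its increments have variance at most $2b\,\mathbb{P}_N(f-g)^2$. Dudley's inequality bounds the $L_2$ norm of its supremum by $C\sqrt bJ(1)$. Hence
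\[\Big\|\sup_{f\in\F}|\G_N'f^\circ|\Big\|_2\leq\Delta_2(\F^\circ)+C\sqrt bJ(1).\]
The first assertion follows from the Cauchy--Schwarz inequality and a coupling that nearly attains $\Delta_2(\F^\circ)$.

For any $Q$, put $Q':=(Q+\mathbb{P}_N)/2$. Then $\|f^\circ-g^\circ\|_{L_2(Q)}\leq2\|f-g\|_{L_2(Q')}$. So the uniform covering numbers of $\F^\circ$, with envelope $2$, are at most $U(\epsilon)$, and Theorem \ref{thm:poly} applies. In the proof of Theorem \ref{thm:df}, append the coordinate $1/\pi_i$ to $x_i$ and the coordinate $-\mathbb{P}_N(-\infty,t]$ to $u_t$.
\end{proof}

\section{Lower bounds}\label{sec:low}

The lower bounds already hold for the simplest CPS design. Let $N$ be even and draw a simple random sample of size $N/2$. Let the $Y_i=(Y_{i1},Y_{i2},\dots)$ be independent sequences of independent symmetric signs. For a sequence $1\geq c_j\downarrow0$, let $\F$ consist of the functions $f_j(y):=c_jy_j$, with envelope $F\equiv1$. Then
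\[U(\epsilon)\leq1+\#\{j:c_j>\epsilon\}.\]
As in \cite{Beck}, the argument shows that the Gaussian process is far from every possible path of the empirical process.

\begin{thm}\label{thm:low}
Let $L=L_N$ be integers with $1\leq L\leq N/8$, and let $m:=11^LN$. With probability tending to one,
\[\sup_{h\in BL_1}|E_dh(\G_N')-E_dh(\Z_N)|\geq\tfrac12\min\{1,\,c_m\sqrt L/12\}.\]
\end{thm}

\begin{proof}
One may take $Z_i=\frac12\sqrt{N/(N-1)}\,(G_i-\bar G)$, where the $G_i$ are independent standard Gaussian variables, independent of the population, and $\bar G$ is their average. Since $P\{|G_1|\leq1/2\}>1/4$, with probability tending to one at least $N/4$ of the $|Z_i|$ are at most $1/4$.

Fix such a value of $Z$ and any $s\in\{0,1\}^N$, and put $a_i:=Z_i-(s_i-1/2)$. At least $N/4$ units have $|a_i|\geq1/4$. Partition the population into $L$ groups, each containing at least $N/(8L)$ of these units. Within a group, the Rademacher sum $\sum_ia_iY_{ij}$ has variance at least $N/(128L)$. By symmetry and the Paley--Zygmund inequality, it is at least half its standard deviation with probability at least $3/32>1/11$. The groups are independent, so
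\[P\Big\{\sum_{i=1}^Na_iY_{ij}\geq\sqrt{NL}/24\Big\}\geq11^{-L}.\]
These events are independent for different $j$. Hence all those with $j\leq m$ fail with probability at most $e^{-N}$.

Take a union bound over the $2^N$ values of $s$. With probability tending to one, jointly over $Z$ and the population, $\Z_N$ is at distance at least $c_m\sqrt L/12$ from the finite set of possible paths of $\G_N'$. By Markov's inequality, the conditional probability of this event given the population exceeds $1/2$ with probability tending to one. Let $h$ be the distance to that finite set, truncated at $1$. Then $h\in BL_1$ and $E_dh(\G_N')=0$, which proves the claim.
\end{proof}

By (\ref{eq:BL}), Theorem \ref{thm:low} also bounds $\Delta_1(\F)$ from below. The lower bounds in the introduction are obtained as follows.
\begin{itemize}
\item For $c_j=(1+\log j)^{-1/\theta}$ one has $\log U(\epsilon)\leq\epsilon^{-\theta}$. The choice $L=\lceil\log N\rceil$ gives a lower bound of order $(\log N)^{1/2-1/\theta}$, which matches Theorem \ref{thm:ue}.
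\item For $c_j=j^{-1/\nu}$ one has $U(\epsilon)\leq2\epsilon^{-\nu}$. The choice $L=1$ gives a lower bound of order $N^{-1/\nu}$. So the exponent in Theorem \ref{thm:poly} is optimal for $\nu\geq2$.
\item If $f$ is the indicator of half of the population, then $\G_N'f$ lies in a lattice of span $2/\sqrt N$, while the variance of $\Z_Nf$ tends to $1/4$. The expected distance of $\Z_Nf$ from the lattice is of order $N^{-1/2}$. So the exponent $1/2$ in Theorems \ref{thm:poly} and \ref{thm:df} is optimal as well.
\end{itemize}

\end{document}
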